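# Adaptive Liquidity without Fees via an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive prediction markets change their cost function as trades arrive, and they prevent arbitrage by charging a switching fee. We ask which liquidity rules can be run when every switch must cost the trader nothing. The least worst-case loss at which a rule can be run this way equals the value of a martingale game whose player may erase recent prices. Solving the game gives a sharp dichotomy. If liquidity grows with cumulative slippage, however slowly, the market needs the full subsidy of its deepest regime. If a price move of size $r$ counts only as $r^2/\log\log(1/r)$, liquidity can grow exponentially at nearly the subsidy of the shallowest regime. For the binary LMSR over $T$ trades, we find the exact limiting loss when a fraction $\kappa/\log\log T$ of slippage is added to the liquidity parameter. It is finite if and only if $\kappa<1$.

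## 1 Introduction and Related Work

A cost-function market maker sells securities at prices given by the gradient of a convex potential (Hanson, 2003; Abernethy et al., 2013). A flatter potential gives traders less slippage and requires a larger subsidy. A designer who cannot forecast participation would therefore like to open a shallow market and deepen it only if traders appear.

Nueve et al. (2026) let an online learner choose the potential, using slippage and liability as feedback. Each change is paid for by a *switch budget*, the largest amount by which the potential falls anywhere. With this fee, any rule can be run at the worst-case loss of the opening market. However, the fee can make small informed trades unprofitable, and information incorporation is not among the guarantees established for the mechanism.

Some switches cost the trader nothing, because the potential falls most at the current inventory and that fall cancels the fee. We ask how much adaptivity these *free switches* allow. Each one can only raise the curvature at the current inventory, so it may seem that they can never deepen a market. In fact they can deepen it without bound, although not in response to slippage, which misses the threshold by an iterated logarithm.

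We make three contributions. First, we determine the minimal subsidy of every liquidity policy that depends continuously on past prices (Theorem 1). Second, we characterize the measures of price movement on which liquidity can grow without bound (Theorem 2). Third, we determine the exact asymptotic cost of learning from slippage in the binary Log Market Scoring Rule (LMSR) (Theorem 3).

**Related work.** Othman et al. (2013) show that a path-independent market with normalized prices cannot be liquidity sensitive. Othman and Sandholm (2012), Li and Vaughan (2013), and Abernethy et al. (2014) obtain growing depth by marking up prices. The last of these is closest to our question. It proves that bounded loss, no arbitrage, information incorporation, increasing liquidity, and shrinking spread are incompatible when volume is computed from the shares traded. With volume computed from price moves, we obtain all five with zero spread, and we identify exactly which such volumes work.

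Quadratic fees (Nueve and Waggoner, 2025; Chen et al., 2026) also leave no spread, but traders can reduce them by splitting orders. Dudík et al. (2014) study decreasing liquidity, and Moallemi et al. (2026) schedule liquidity to meet a target expected loss. Our comparison of depths follows Bhaskara et al. (2023). Our splitting condition is related to the path deficiency of Angeris and Chitra (2020).

The function $r^2/\log\log(1/r)$ is the exact variation gauge of Brownian motion, found by Taylor (1972). Vovk (2012) transfers Taylor's theorem to idealized price paths, and Lewko and Lewko (2015) prove an analogue for random walks. Our Brownian estimates adapt the good-interval arguments of this literature. The construction of a mechanism from a martingale value function follows Burkholder (1984). The new step is to show that free switches correspond exactly to martingales *with erasure*, which is why Taylor's variation replaces ordinary quadratic variation.

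## 2 Background: Cost-Function Markets and Switching Fees

### 2.1 Liquidity Regimes

Let $\rho:\mathcal O\to[0,1]^d$ give the payoffs on a finite outcome space, and let $K$ be their convex hull. After deleting redundant securities, $K$ has nonempty interior $\Pi$. We write $\|\cdot\|$ for the maximum norm.

A *regime* is a continuous function $R:K\to\mathbb R$ that is strictly convex on $\Pi$ and has no subgradient at any boundary point. Its cost function $C=R^*$ is differentiable, $\nabla C$ maps $\mathbb R^d$ onto $\Pi$, and $\nabla C(q)=p$ exactly when $q\in\partial R(p)$. LMSRs and their log-sum-exp mixtures arise in this way. The regime $bR$ has liquidity parameter $b$. A regime $F$ is *at least as deep as* $R$ if $F-R$ is convex.

Define
$$J_R(x)=\sup_X\ \mathbb E R(X)-R(x),\qquad B_R=\sup_{x\in\Pi}J_R(x),$$
where $X$ is finitely supported in $\Pi$ with mean $x$. For the $N$-outcome LMSR with $b=1$, $B_R$ is the familiar subsidy $\log N$.

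### 2.2 The Switch Budget

An *adaptive market* starts from $q_0=0$ and a cost function $C_0$ with $C_0(0)=0$. After trades $r_1,\dots,r_t$, the inventory is $q_t=q_{t-1}+r_t$, and the market posts a cost function $C_t$ determined by those trades. Each $C_t^*$ is a regime. The slippage of trade $t$ is the Bregman divergence $S_t=D_{C_{t-1}}(q_t,q_{t-1})$.

With this indexing, Nueve et al. (2026) charge
$$\mathrm{Pay}_t=C_t(q_t)-C_{t-1}(q_{t-1})+[\Delta_t^\star]_+,\qquad \Delta_t^\star=\sup_q\big(C_{t-1}(q)-C_t(q)\big).$$
This exceeds the posted cost $C_{t-1}(q_t)-C_{t-1}(q_{t-1})$ by the *surcharge*
$$[\Delta_t^\star]_+-\big(C_{t-1}(q_t)-C_t(q_t)\big)\ge0 .$$

## 3 Free Switches: Axioms and Properties

We first describe the markets in which the surcharge always vanishes. Proofs for this and later sections appear in the appendices.

**Definition 1 (Free market).** An adaptive market is *free* if, after every history,
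$$C_t\ge C_{t-1}\ \text{ everywhere},\qquad C_t(q_t)=C_{t-1}(q_t).\tag{1}$$

Condition (1) makes the surcharge zero. Conversely, a market with zero surcharges satisfies (1) once its accumulated fees are added to $C_t$. Since $C_t-C_{t-1}$ is minimized at $q_t$, a free switch preserves the price $p_t=\nabla C_{t-1}(q_t)=\nabla C_t(q_t)$.

**Proposition 1 (Axioms).** *A market that charges its posted costs is free, up to additive constants in the $C_t$, if and only if splitting a trade never makes it cheaper. After every history, a free market satisfies no arbitrage, information incorporation, and expressiveness, and it has positive upside for arbitrarily small trades. A trader with mean belief $x\in\Pi$ maximizes expected profit, among all runs of consecutive trades, by moving the price to $x$ in one trade. The worst-case loss is $\max_o C_0^*(\rho(o))$.*

Free switches can still build up a reserve. Suppose $R$ is differentiable on $\Pi$. At price $p$, replace $R$ by $\max\{R-\delta,\ R-\tfrac12D_R(\cdot,p)\}$. When the price reaches some $p'$ with $D_R(p',p)>2\delta$, replace this by $R-\delta$. Both switches are free, and together they raise the cost function by $\delta$ everywhere. The difficulty is that traders may stay near $p$ and trade at a finer scale.

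## 4 Minimal Subsidy via an Erasure Game

A *policy* assigns a regime $R_h$ to each list $h=(p_1,\dots,p_t)$ of prices in $\Pi$ with $0\le t\le T$, where $T\le\infty$. We require $R_h(x)$ to be continuous in the entries of $h$ for each $x$. A free market *implements* the policy if $C_t^*$ is at least as deep as $R_{(p_1,\dots,p_t)}$ after every history of at most $T$ trades. The *subsidy* of the policy is the infimum of the worst-case losses of such markets. The designer may choose the opening price.

**Definition 2 (Erasure game).** A state $(h,x)$ consists of a list and a position $x\in\Pi$. A single player has three moves.

1. **Record.** If $|h|<T$, append $x$ to $h$.
2. **Erase.** Delete the last entry of $h$, leaving $x$ unchanged.
3. **Reveal.** Choose a finitely supported $X\in\Pi$ with mean $x$, earn $\mathbb E R_h(X)-R_h(x)$, and move to $(h,X)$.

Let $V(h,x)$ be the supremum of expected earnings over adaptive strategies with boundedly many moves.

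**Theorem 1 (Minimal subsidy).** *The subsidy of a policy equals $\sup_{x\in\Pi}V(\emptyset,x)$. When it is finite, some free market attains it.*

A reveal represents an informed trader's expected profit. An erasure reflects condition (1): because costs only rise, the market must already afford now whatever it could have been forced to pay after further trades. The player can therefore watch a martingale and then discard stretches of its past that look better as a single move.

## 5 Learning Liquidity from Volume

A *gauge* is a continuous nondecreasing $\phi:[0,1]\to[0,\infty)$ that vanishes only at $0$. It defines the volume
$$\mathrm{Vol}_\phi(h)=\sum_{i=2}^t\phi(\|p_i-p_{i-1}\|).$$
Call $\phi$ *admissible* if
$$\sum_{j\ge0}\exp\Big(-c\,\frac{4^{-j}}{\phi(2^{-j})}\Big)<\infty\quad\text{for some }c>0.\tag{2}$$
Taylor's gauge
$$\psi(r)=\frac{r^2}{2\log^*\log^* r},\qquad\text{where }\log^*u=\max\{1,|\log u|\},$$
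is admissible. No gauge with $\phi/\psi\to\infty$ at $0$ is admissible. In particular, $r$ and $r^2$ are not.

**Theorem 2 (Dichotomy).** *Fix a regime $R$ and a gauge $\phi$, and let $T=\infty$.*

*(a) Suppose $\phi$ is not admissible. For every continuous nondecreasing $f>0$, the policy $f(\mathrm{Vol}_\phi(h))R$ has subsidy exactly $(\sup f)\,B_R$.*

*(b) Suppose $\phi$ is admissible. There is $\mu=\mu(\phi,d)<\infty$ such that, for $0<\eta<1/\mu$, the policy $e^{\eta\mathrm{Vol}_\phi(h)}R$ has subsidy at most $B_R/(1-\eta\mu)$.*

In case (a), waiting for volume saves nothing over opening in the deepest regime. In case (b), exponential growth adds an arbitrarily small fraction to the opening subsidy. The two customary signals fall under case (a).

**Corollary 1 (Slippage and share volume).** *Let $R$ be strongly convex, as for the LMSR, and let $f$ be as in (a). Let $\Sigma_t$ be either $\sum_{s\le t}S_s$ or $\sum_{s\le t}\|r_s\|_1$. A free market that is always at least as deep as $f(\Sigma_t)R$ has worst-case loss at least $(\sup f)B_R$.*

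Case (b) extends to learners that move liquidity in both directions. Only their upward steps need a limit.

**Corollary 2 (Tracking a learner).** *Let $\phi$ be admissible and $\epsilon>0$. There is $\eta>0$ with the following property. Suppose a learner chooses $b_t>0$ from the first $t$ trades, with $b_0=1$, $b_1\le1$, and*
$$b_t\le b_{t-1}\,e^{\eta\phi(\|p_t-p_{t-1}\|)}\qquad(t\ge2).$$
*Then there is a free market with worst-case loss at most $(1+\epsilon)B_R$ in which $C_t^*$ is always at least as deep as $b_tR$ and $B_{C_t^*}\le(1+\epsilon)b_tB_R$.*

The last inequality says that total depth also follows the learner downward. Growth in Taylor's gauge is fast enough to make average slippage vanish.

**Corollary 3 (Sublinear slippage).** *For strongly convex $R$ and $\epsilon>0$, there is a single free market with worst-case loss at most $(1+\epsilon)B_R$ such that every sequence of $n$ trades with $\|r_t\|_1\le1$ has*
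$$\sum_{t\le n}S_t=O\big(\sqrt{n\log n\log\log n}\big).$$

By comparison, alternating unit trades incur slippage $\Omega(n)$ in any fixed LMSR.

## 6 Reinvesting Slippage in the Binary LMSR

Corollary 1 concerns an unbounded number of trades. We now measure how fast a free market can learn from slippage over $T$ trades.

Let $K=[0,1]$ and $R(x)=x\log x+(1-x)\log(1-x)$. Under the regime $bR$, moving the price from $p$ to $p'$ has slippage $b\,\mathrm{KL}(p\|p')$. Start from $b=1$ and, from the second trade on, add a fraction $\eta$ of this slippage to $b$. This gives the policy
$$R_h=b_hR,\qquad b_h=\prod_{i=2}^t\big(1+\eta\,\mathrm{KL}(p_{i-1}\|p_i)\big).\tag{3}$$
It is the market form of the AdaHedge tuning rule (de Rooij et al., 2014).

**Theorem 3 (Sharp learning rate).** *Let $\mathrm{Sub}_T(\kappa)$ be the subsidy of (3) with horizon $T$ and $\eta=\kappa/\log\log T$. For $0<\kappa<1$,*
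$$\lim_{T\to\infty}\mathrm{Sub}_T(\kappa)=\frac1{2\kappa}\left[\frac{1}{\sqrt\pi}\,\Gamma\Big(\frac{3-\sqrt{1+8\kappa}}4\Big)\Gamma\Big(\frac{3+\sqrt{1+8\kappa}}4\Big)-1\right].$$
*For $\kappa\ge1$, $\mathrm{Sub}_T(\kappa)\to\infty$.*

The limit tends to the static loss $\log2$ as $\kappa\downarrow0$, is about $1.44$ at $\kappa=1/2$, and diverges as $\kappa\uparrow1$. With the switching fee, every learning rate can be run at loss $\log2$. Without it, the critical rate is $1/\log\log T$.

## 7 Conclusion

A market can adapt its liquidity with no fee or spread while keeping the standard axioms of a cost-function market. The erasure game gives the subsidy this requires, and Taylor's gauge marks the limit of the signals that can drive unbounded growth.

Our optimal markets are defined through a value function, and we do not give an efficient algorithm for computing it. Implementation means supplying at least the requested depth, so the posted potentials need not be mixtures of a fixed set of experts. The constant in Theorem 3 is proved only for two outcomes.

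## References

- J. Abernethy, Y. Chen, J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM TEAC*, 2013.
- J. Abernethy, R. Frongillo, X. Li, J. W. Vaughan. A general volume-parameterized market making framework. *EC*, 2014.
- G. Angeris, T. Chitra. Improved price oracles: Constant function market makers. *AFT*, 2020.
- A. Bhaskara, R. Frongillo, E. Lindgren, M. Papireddygari. A general theory of liquidity provisioning for prediction markets. arXiv:2311.08725, 2023.
- D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- Y. Chen, R. Magauin, B. He, et al. Trade-adaptive aggregation of probabilistic financial forecasts. arXiv:2609.14042, 2026.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- M. Dudík, R. Frongillo, J. W. Vaughan. Market making with decreasing utility for information. *UAI*, 2014.
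- A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.
- R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.
- A. Lewko, M. Lewko. An exact asymptotic for the square variation of partial sum processes. *Ann. IHP Probab. Stat.*, 2015.
- X. Li, J. W. Vaughan. An axiomatic characterization of adaptive-liquidity market makers. *EC*, 2013.
- C. Moallemi, D. Robinson, B. Zhu. Uniform-loss automated market making for prediction markets. arXiv:2607.17428, 2026.
- E. Nueve, B. Nguyen, R. Frongillo, B. Waggoner. Adaptive liquidity in prediction markets via online learning. arXiv:2605.09599, 2026.
- E. Nueve, B. Waggoner. Smooth quadratic prediction markets. arXiv:2505.02959, 2025.
- A. Othman, D. Pennock, D. Reeves, T. Sandholm. A practical liquidity-sensitive automated market maker. *ACM TEAC*, 2013.
- A. Othman, T. Sandholm. Profit-charging market makers with bounded loss, vanishing bid/ask spreads, and unlimited market depth. *EC*, 2012.
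- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- S. J. Taylor. Exact asymptotic estimates of Brownian path variation. *Duke Math. J.*, 1972.
- V. Vovk. Continuous-time trading and the emergence of probability. *Finance and Stochastics*, 2012.

## A Proofs from Section 3

**Proof of Proposition 1.** Choose the additive constants so that $C_t(q_t)$ is the cash collected through round $t$. This is the equality in (1). Trading from $q_{t-1}$ to $q_t$ and then to $q$ costs $C_t(q)-C_{t-1}(q_{t-1})$, while trading directly costs $C_{t-1}(q)-C_{t-1}(q_{t-1})$. Hence splitting never helps exactly when $C_t\ge C_{t-1}$.

In a free market, trades $s+1,\dots,t$ together cost
$$C_t(q_t)-C_s(q_s)\ge C_s(q_t)-C_s(q_s)\ge\min_o\rho(o)\cdot(q_t-q_s),$$
because $\nabla C_s\in K$. This is no arbitrage. The first inequality is an equality for a single trade. It therefore reduces the trader's problem to maximizing $x\cdot q-C_s(q)$, which is solved by $\nabla C_s(q)=x$. With $s=0$, it shows that the worst-case loss is $\max_o\sup_q(\rho(o)\cdot q-C_0(q))$.

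Repeating $r_t$ costs at least $C_{t-1}(q_t+r_t)-C_{t-1}(q_t)$. By convexity this is at least the first payment, which is information incorporation. Expressiveness holds because $\nabla C_t$ is onto $\Pi$. Finally, a trade $\epsilon r$ earns $\epsilon(\rho(o)-p_t)\cdot r+o(\epsilon)$ in outcome $o$, which gives positive upside. ∎

## B Proofs and Additional Results from Section 4

We write $hp$ for the list $h$ with $p$ appended.

**Proof of Theorem 1.** Let $B=\sup_xV(\emptyset,x)$.

**1) Lower bound.** Fix a free market implementing the policy. Every price in $\Pi$ can be reached in one trade. We can therefore choose a trade history for each list, so that the history for $hp$ extends the history for $h$. Let $F_h$ be the conjugate of the cost function posted after it. By (1), price preservation, and Fenchel's equality,
$$F_{hp}\le F_h,\qquad F_{hp}(p)=F_h(p),\qquad F_h-R_h\text{ is convex}.\tag{4}$$

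Follow $F_h(x)$ during the game. Recording leaves it unchanged, erasing cannot decrease it, and a reveal increases its expectation by at least the amount earned. It starts at $F_\emptyset(x)\ge-C_0(0)=0$. It never exceeds $\max_KF_\emptyset$, which is the market's worst-case loss. That loss is therefore at least $B$.

**2) The value function gives regimes.** Suppose $B<\infty$. Considering each possible first move gives
$$V(hp,x)\ge V(h,x),\qquad V(hp,p)=V(h,p),$$
$$V(h,x)+R_h(x)\ge\mathbb E\big[V(h,X)+R_h(X)\big].$$
If $V(h,\cdot)$ is finite at one point $p\in\Pi$, then it is finite at every $y\in\Pi$, since $p$ is the mean of a two-point law that charges $y$. By induction on $|h|$, all the values are finite. Each $V(h,\cdot)$ is nonnegative and concave on the bounded set $\Pi$, so it is bounded.

Set $F_h=B-V(h,\cdot)$, so that (4) holds on $\Pi$. A bounded convex function on the interior of a polytope extends continuously to the polytope (Rockafellar, 1970, Thm. 10.3). Apply this to $F_h-R_h$. Then $F_h$ is continuous on $K$ and strictly convex on $\Pi$. At a boundary point, $R_h$ has directional derivative $-\infty$ toward the interior (ibid., Thm. 23.3), and hence so does $F_h$. Thus $F_h$ is a regime.

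**3) Subgradients survive a switch.** We claim that
$$\partial F_h(p)\subseteq\partial F_{hp}(p).\tag{5}$$
The expected earnings of a fixed strategy are continuous in the entries of the initial list. Hence $V(h,x)$ is lower semicontinuous in $h$, and $F_h(x)$ is upper semicontinuous in $h$.

The set $\partial F_h(p)$ is the closed convex hull of the limits $g=\lim\nabla F_h(y_n)$ along points of differentiability $y_n\to p$ (ibid., Thm. 25.6). By (4), the nonempty set $\partial F_{hy_n}(y_n)$ is contained in $\partial F_h(y_n)=\{\nabla F_h(y_n)\}$. So, for $x\in\Pi$,
$$F_{hp}(x)\ge\limsup_nF_{hy_n}(x)\ge\lim_n\big[F_h(y_n)+\nabla F_h(y_n)\cdot(x-y_n)\big]=F_{hp}(p)+g\cdot(x-p).$$
Since $\partial F_{hp}(p)$ is closed and convex, (5) follows.

**4) The market.** After prices $h_t=(p_1,\dots,p_t)$, post $C_t=F_{h_t}^*$. Then $C_0(0)=-\inf F_\emptyset=0$, and (4) gives $C_t\ge C_{t-1}$. Since $q_t\in\partial F_{h_{t-1}}(p_t)$, (5) gives
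$$C_t(q_t)=p_t\cdot q_t-F_{h_t}(p_t)=C_{t-1}(q_t).$$
The market is free and implements the policy. Its loss is at most $B$ because $F_\emptyset\le B$. ∎

When $B<\infty$, $V$ is Borel in $h$ and continuous in $x$, so it is jointly Borel. Jensen's inequality then gives
$$V(\emptyset,x)\ge\mathbb E\big[\text{earnings}+V(\text{final state})\big]\tag{6}$$
for every adapted strategy with boundedly many moves, even if its reveals have infinite support.

## C Proofs and Additional Results from Section 5

Below, $W$ is a standard Brownian motion, $W(I)$ is its increment over an interval $I$, and $\xi$ is a standard normal variable.

**Lemma 1 (Selection by erasure).** *Fix integers $L\ge2$ and $m\le n$, and positive numbers $a_m,\dots,a_n$. Call an $L$-adic interval $I$ of length $L^{-k}$, with $m\le k\le n$, good if $|W(I)|\ge a_k|I|^{1/2}$.*

*(a) A fixed time lies in no good interval with probability at most*
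$$\exp\Big(-\sum_{k=m}^n\mathbb P\big(|\xi|\ge a_k/\sqrt{1-1/L}\big)\Big).$$

*(b) A player whose position follows $W$ on the grid $L^{-n}\mathbb N$, and who records once per grid time, can ensure the following at each grid time $s$. For every maximal good interval contained in $[0,s]$, the two endpoint values are consecutive entries of the list.*

**Proof.** (a) Let $I_n\subset\dots\subset I_m$ be $L$-adic intervals containing the time. For $k<n$, the difference $W(I_k)-W(I_{k+1})$ is a centered Gaussian of variance $(1-1/L)L^{-k}$, independent of $W(I_{k+1}),\dots,W(I_n)$. Shifting a centered Gaussian only increases its chance of lying outside a symmetric interval. So, given the finer increments, $I_k$ is good with probability at least the $k$th summand. The same bound holds unconditionally for $I_n$. Multiplying the complementary probabilities proves (a).

(b) At each grid time $u$, check whether a good interval ends at $u$. If so, take the longest one, $[u',u]$, and erase every entry recorded after $u'$. In either case, then record $W_u$. An entry is erased only if its time is interior to a good interval. Overlapping $L$-adic intervals are nested, so this never happens to an endpoint of a maximal good interval. ∎

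**Proof of Theorem 2(a).** The positions form a martingale, so expected earnings are at most $(\sup f)B_R$. For the reverse inequality we may assume that the subsidy is finite.

Fix $x\in\Pi$, a target volume $z>0$, and $\delta>0$ small enough that the closed $\delta$-ball around $x$ lies in $\Pi$. Let $W_0=0$. Choose a power $s_0$ of $1/4$ with $\mathbb P(\max_{s\le s_0}|W_s|\ge\delta)\le\delta$, and put $M=2z/s_0$. Fix $m$ with $4^{-m}\le\min\{s_0,\phi(1)/M\}$. For $k\ge m$, let $\varrho_k$ be the smallest number $2^{-j}$ with $\phi(2^{-j})\ge M4^{-k}$, and set $a_k=2^k\varrho_k$.

We claim that $\sum_k\mathbb P(|\xi|\ge2a_k)=\infty$. Otherwise $a_k\to\infty$ and $\sum_ke^{-3a_k^2}<\infty$. Each large $j$ has a unique $k\ge m$ with $M4^{-k}\le\phi(2^{-j})<M4^{1-k}$. Then $2^{-j}=2^i\varrho_k$ for an integer $i\ge0$, and
$$\frac{4^{-j}}{\phi(2^{-j})}\ge\frac{4^ia_k^2}{4M}.$$
The pair $(k,i)$ determines $j$. So with $c=12M$, the tail of (2) is at most $\sum_{k,i}\exp(-3\cdot4^ia_k^2)<\infty$. This contradicts inadmissibility and proves the claim.

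Apply Lemma 1 with $L=4$ to the position $x+W_se_1$, where $e_1$ is a coordinate vector. Stop at time $s_0$ or when $|W|$ reaches $\delta$. By the claim, the expected measure of the part of $[0,s_0]$ outside good intervals tends to $0$ as $n\to\infty$. So for large $n$, with probability at least $1-2\delta$, play reaches $s_0$ and maximal good intervals cover at least half of $[0,s_0]$.

Each such interval $I$ contributes at least $M|I|$ to the volume, so the final volume is then at least $z$. Since $V(h,y)\ge f(\mathrm{Vol}_\phi(h))J_R(y)$, inequality (6) gives
$$V(\emptyset,x)\ge(1-2\delta)f(z)\inf_{\|y-x\|\le\delta}J_R(y).$$
The function $J_R+R$ is concave, so $J_R$ is continuous on $\Pi$. Let $\delta\to0$, and take suprema over $z$ and $x$. ∎

For a sequence or path $X$, let $\mathrm{Var}_\phi(X)$ be the supremum of $\mathrm{Vol}_\phi$ over its finite subsequences.

**Lemma 2 (Exponential moments).** *If $\phi$ is admissible, there is $\mu<\infty$ such that every martingale $X_0,\dots,X_N$ in $[0,1]^d$ satisfies*
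$$\mathbb E\,e^{\eta\mathrm{Var}_\phi(X)}\le\frac1{1-\eta\mu}\qquad(0<\eta<1/\mu).$$

**Proof.**

**1) First moment.** Start $W$ in $[0,1]$ and let $\tau$ be its hitting time of $\{0,1\}$, so that $\mathbb E\tau\le1/4$. With $c$ from (2), put $M=64c$ and $\ell_j=\phi(2^{-j})/M$. In a partition of $[0,\tau]$, an increment has *level* $j$ if its size lies in $(2^{-j-1},2^{-j}]$. Call it *slow* if it lasts at least $\ell_j$. Slow increments contribute at most $M\tau$ in total.

Every other level-$j$ increment lies in a window $[i\ell_j,(i+2)\ell_j]$ with $i\ell_j<\tau$. Let $\theta_j<1$ be the probability that $W$ oscillates by at least $2^{-j-1}$ during time $2\ell_j$. The Gaussian maximal inequality gives
$$\theta_j\le2\exp\big(-4^{-j}/(64\ell_j)\big)=2\exp\big(-c\,4^{-j}/\phi(2^{-j})\big).$$
By the strong Markov property, a window contains $k$ nonoverlapping level-$j$ increments with probability at most $\theta_j^k$, independently of the event $\{i\ell_j<\tau\}$. The expected supremum over partitions of their contribution is therefore at most
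$$\phi(2^{-j})\Big(1+\frac1{4\ell_j}\Big)\frac{\theta_j}{1-\theta_j}\le\Big(\phi(1)+\frac M4\Big)\frac{\theta_j}{1-\theta_j}.$$
This is summable in $j$. Hence $\mathbb E\,\mathrm{Var}_\phi(W_{[0,\tau]})\le\mu_0$ for a constant $\mu_0$ that does not depend on $W_0$.

By Skorokhod embedding, each coordinate of $X$ has the law of $W$ sampled at increasing times in $[0,\tau]$. Since $\phi(\|y\|)\le\sum_i\phi(|y_i|)$, we get $\mathbb E\,\mathrm{Var}_\phi(X)\le d\mu_0$.

**2) Exponential moment.** We use the argument of Garsia (1973). Let $Y_n=\mathrm{Var}_\phi(X_0,\dots,X_n)$ and $G_n=e^{\eta Y_n}$, and set $Y_{-1}=G_{-1}=0$. Cutting a subsequence just before index $n$ shows that
$$Y_N-Y_{n-1}\le\phi(1)+\mathrm{Var}_\phi(X_n,\dots,X_N).$$
Step 1, applied conditionally, gives $\mathbb E[Y_N-Y_{n-1}\mid\mathcal F_n]\le\mu:=\phi(1)+d\mu_0$. By convexity of the exponential and summation by parts,
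$$G_N-1\le\eta\sum_{n=0}^NG_n(Y_n-Y_{n-1})=\eta\sum_{n=0}^N(G_n-G_{n-1})(Y_N-Y_{n-1}).$$
All terms are bounded, so taking expectations gives $\mathbb EG_N-1\le\eta\mu\,\mathbb EG_N$. ∎

**Proof of Theorem 2(b).** Write $b_h=e^{\eta\mathrm{Vol}_\phi(h)}$. Fix a strategy from $(h,x)$. Let $X_0=x,X_1,\dots,X_N$ be its positions after successive reveals, padded with trivial reveals, and define $G_n$ as above.

At reveal $n+1$, the list is a prefix of $h$ followed by a subsequence of $X_0,\dots,X_n$, possibly with repeats. Its liquidity is thus at most $\beta G_n$, where $\beta=1$ if $h=\emptyset$ and $\beta=e^{\eta\phi(1)}b_h$ otherwise. Expected earnings are at most
$$\beta\,\mathbb E\sum_{n<N}G_n\big(R(X_{n+1})-R(X_n)\big)=\beta\,\mathbb E\sum_{n<N}(G_n-G_{n-1})\big(R(X_N)-R(X_n)\big)\le\beta B_R\,\mathbb EG_N.$$
By Lemma 2,
$$V(\emptyset,x)\le\frac{B_R}{1-\eta\mu},\qquad V(h,x)\le\frac{e^{\eta\phi(1)}}{1-\eta\mu}\,b_hB_R.\tag{7}$$
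Theorem 1 completes the proof. ∎

**Proof of Corollary 1.** Since $f(0)>0$, every $C_t^*$ is $c$-strongly convex for a single $c>0$. Therefore $S_t\ge\frac c2\|p_t-p_{t-1}\|^2$ and $\|r_t\|_1\ge c\|p_t-p_{t-1}\|$. The market thus implements $f(\mathrm{Vol}_\phi)R$ with $\phi(r)=cr^2/2$ or $\phi(r)=cr$. Neither gauge is admissible, so Theorem 2(a) applies. ∎

**Proof of Corollary 2.** Choose $\eta<1/\mu$ with $e^{\eta\phi(1)}/(1-\eta\mu)\le1+\epsilon$. Let $F_h=B-V(h,\cdot)$ be the regimes constructed for the policy $b_hR$ of Theorem 2(b). By (7), $B_{F_h}\le\sup_xV(h,x)\le(1+\epsilon)b_hB_R$.

The ratios $\lambda_t=b_t/b_{h_t}$ are nonincreasing, with $\lambda_0=1$. We maintain $C_t^*=\lambda_tF_{h_t}+\ell_t$, where $\ell_t$ is affine and $\ell_0=0$. This form gives the loss bound and both depth bounds.

After trade $t$, put $H=\lambda_{t-1}F_{h_t}+\ell_{t-1}$. By (4) and (5), $H\le C_{t-1}^*$, and the two functions share a supporting affine function $\ell$ of slope $q_t$ at $p_t$. Following the shrinking idea of Dudík et al. (2014), set
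$$C_t^*=\theta H+(1-\theta)\ell,\qquad\theta=\lambda_t/\lambda_{t-1}\in(0,1].$$
This has the required form. It also satisfies $\ell\le C_t^*\le C_{t-1}^*$, which implies (1). ∎

**Proof of Corollary 3.** Use Theorem 2(b) with $\phi=\psi$ and $\eta$ small, and write $\delta_t=\|p_t-p_{t-1}\|$. Convexity gives $S_t\le r_t\cdot(p_t-p_{t-1})\le\delta_t$, and strong convexity gives $\delta_t=O(1/b_{h_{t-1}})$. Rounds with $b_{h_{t-1}}\ge n$ or $\delta_t\le1/n$ therefore contribute $O(1)$ in total.

Over the remaining rounds, $\sum\psi(\delta_t)\le\eta^{-1}\log n+O(1)$, and $\delta_t^2\le2\psi(\delta_t)\log\log n$ for $n\ge16$. The Cauchy–Schwarz inequality gives the claim. ∎

## D Proofs and Additional Results from Section 6

Start $W$ at $1/2$ and let $\tau$ be its hitting time of $\{0,1\}$. Put
$$v(x)=x(1-x),\qquad A_s=\int_0^s\frac{du}{2v(W_u)}.$$
Since $R''=1/v$, the process $A$ is the compensator of $R(W)$, and $\mathbb EA_\tau=\log2$. For $s<\tau$, define
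$$\Lambda_T(s)=\frac1{\log\log T}\ \sup_{0\le s_1\le\dots\le s_T\le s}\ \sum_{i=2}^T\mathrm{KL}(W_{s_{i-1}}\|W_{s_i}).$$
Similarly, let $Q_T(I)$ be the largest sum of squared increments of $W$ along $T$ ordered times in $I$, divided by $2\log\log T$. Throughout, $T\ge16$.

We use the following result of Taylor (1972, Thm. 1). For a fixed interval $I$, the supremum of $\sum\psi(|\Delta W|)$ over partitions of $I$ of mesh at most $\delta$ converges almost surely to $|I|$ as $\delta\to0$.

**Lemma 3 (Pathwise bound).** *Almost surely, $\limsup_TQ_T(I)\le|I|$ for every bounded interval $I$, and $\limsup_T\Lambda_T(s)\le2A_s$ for every $s<\tau$.*

**Proof.** By monotonicity, it suffices to prove the first claim for intervals with rational endpoints. Fix a small $\delta$, and split the unnormalized sum of squares into three parts.

- Increments lasting longer than $\delta$ contribute $O(1)$, since there are at most $|I|/\delta$ of them.
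- Increments of size at most $1/T$ contribute at most $1/T$.
- Every other increment satisfies $(\Delta W)^2\le2\psi(|\Delta W|)\log\log T$, and these increments extend to a partition of mesh at most $\delta$.

Let $T\to\infty$ and then $\delta\to0$, and apply Taylor's theorem.

For the second claim, cut $[0,s]$ into finitely many intervals $I$. Pairs that straddle a cut contribute $O(1)$ before normalization. Within $I$, we have $\mathrm{KL}\le(\Delta W)^2/(2\min_Iv(W))$. Hence $\limsup_T\Lambda_T(s)\le\sum_I|I|/\min_Iv(W)$, which tends to $2A_s$ as the cuts are refined. ∎

**Lemma 4 (Integrability).** *For $0<\kappa<1$, we have $\limsup_T\mathbb E\int_0^\tau e^{\kappa\Lambda_T(s)}\,dA_s<\infty$.*

**Proof.**

**1) Decomposition into legs.** Fix a small $\gamma>0$. Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which the log-odds of $W$ has changed by $\gamma$. The *legs* $[\sigma_j,\sigma_{j+1}]$ cover $[0,\tau)$. Write $x_j=W_{\sigma_j}$, and let $\Lambda^{(j)}$ be the analogue of $\Lambda_T$ on leg $j$.

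The divergence $\mathrm{KL}(p\|p')$ is at most the absolute difference of the log-odds. So a pair of times that straddles $i\ge1$ of the $\sigma_j$ contributes at most $3\gamma i$. With $\eta=\kappa/\log\log T$, it follows that for $s$ in leg $n$,
$$e^{\kappa\Lambda_T(s)}\le\prod_{j\le n}Z_j,\qquad Z_j=\exp\big(\kappa\Lambda^{(j)}+3\gamma\eta\big).$$

**2) A single leg.** Condition on the past at $\sigma_j$, and write $v=v(x_j)$. During the leg, $v(W)/v\in[e^{-\gamma},e^\gamma]$. The distance from $x_j$ to each exit point lies between $e^{-\gamma}\gamma v$ and $e^{\gamma}\gamma v$. Brownian scaling by $e^\gamma\gamma v$ gives
$$\Lambda^{(j)}\le e^{3\gamma}\gamma^2v\,Y_T,\qquad A_{\sigma_{j+1}}-A_{\sigma_j}\le e^{3\gamma}\gamma^2v\,\tilde\tau.\tag{8}$$
Here $\tilde\tau$ is the exit time from $(-1,1)$ of a Brownian motion $\tilde W$ started at $0$ and independent of the past, and $Y_T$ is $Q_T([0,\tilde\tau])$ computed for $\tilde W$.

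We have $Y_T\le1+\mathrm{Var}_\psi(\tilde W_{[0,\tilde\tau]})$. The right side has a finite exponential moment. To see this, apply Lemma 2 with the gauge $\psi(2r)$ to finer and finer samples of the stopped process $(1+\tilde W)/2$, and use monotone convergence. Lemma 3 and the reverse Fatou lemma now give $\limsup_T\mathbb EY_T\le\mathbb E\tilde\tau=1$.

**3) Contraction.** Choose $\alpha\in(\kappa,1)$ and put $u(x)=v(x)^\alpha$. Then
$$v^2u''/u=-2\alpha v-\alpha(1-\alpha)(1-4v),$$
and $v^3u'''/u$ is bounded. Given the past, $x_{j+1}$ has mean $x_j$ and variance $\gamma^2v^2(1+O(\gamma))$. Also $u(x_{j+1})\le e^\gamma u(x_j)$. A second-order expansion and (8) give, conditionally on the past,
$$\begin{aligned}
\frac{\mathbb E[e^{\kappa\Lambda^{(j)}}u(x_{j+1})]}{u(x_j)}
&\le\frac{\mathbb E\,u(x_{j+1})}{u(x_j)}+e^\gamma\,\mathbb E\big[e^{\kappa e^{3\gamma}\gamma^2vY_T}-1\big]\\
&=1-\gamma^2\Big[(\alpha-\kappa\,\mathbb EY_T)\,v+\tfrac12\alpha(1-\alpha)(1-4v)\Big]+O(\gamma^3),
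\end{aligned}$$
uniformly in $x_j$ and $T$.

For large $T$, the bracket is bounded below by a positive constant on $v\in[0,1/4]$. Fix $\gamma$ small enough. Since $\eta\to0$, there is $\theta<1$ such that, for all large $T$,
$$\mathbb E[Z_ju(x_{j+1})\mid\mathcal F_{\sigma_j}]\le\theta u(x_j).$$
By (8), the Cauchy–Schwarz inequality, and $v\le u$, we also have
$$\mathbb E[Z_n(A_{\sigma_{n+1}}-A_{\sigma_n})\mid\mathcal F_{\sigma_n}]=O(u(x_n)).$$
Leg $n$ therefore contributes $O(\theta^n)$ to the expected integral, uniformly in large $T$. Summing over $n$ proves the lemma. ∎

**Proof of Theorem 3.** The function $V(\emptyset,\cdot)$ is concave and symmetric about $1/2$. By Theorem 1, $\mathrm{Sub}_T(\kappa)=V(\emptyset,1/2)$. We show that for $\kappa<1$ this converges to
$$\Phi(\kappa)=\mathbb E\int_0^\tau e^{2\kappa A_s}\,dA_s=\frac{\mathbb E\,e^{2\kappa A_\tau}-1}{2\kappa}.$$

**1) Lower bound.** We need only consider those $T$ for which the subsidy is finite. Fix integers $t\ge1$ and $L\ge2$, and a small $\epsilon>0$. Let $\sigma$ be the minimum of $t$ and the exit time of $W$ from $(\epsilon,1-\epsilon)$. Let $n$ be the largest integer with $tL^n+1\le T$, so that $\log n\sim\log\log T$. Play the strategy of Lemma 1, with $W$ stopped at $\sigma$, using
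$$m=\lceil n/2\rceil,\qquad a_k^2=a^2:=2(1-\epsilon)(1-1/L)\log n.$$
The list never has more than $T$ entries. Each summand in Lemma 1(a) is $n^{-1+\epsilon+o(1)}$. Hence the measure of the part of $[0,t]$ outside good intervals tends to $0$ in probability.

Good intervals have length at most $L^{-m}\to0$. By uniform continuity, the divergence across a good interval $I\subseteq[0,\sigma]$ equals
$$(1+o(1))\,\frac{W(I)^2}{|I|}\int_IdA\ \ge\ (1+o(1))\,a^2\int_IdA,$$
uniformly in $I$. These divergences also tend to $0$ uniformly. Moreover, $\eta a^2\to2\kappa'$, where $\kappa'=\kappa(1-\epsilon)(1-1/L)$.

Let $b_T(s)$ be the liquidity (3) of the list held at time $s$. Summing over the maximal good intervals in $[0,s]$ gives $\log b_T(s)\ge2\kappa'A_s-o(1)$ in probability on $\{s<\sigma\}$. By Itô's formula, the expected earnings are $\mathbb E\int_0^\sigma b_T(s)\,dA_s$. Inequality (6) and Fatou's lemma give
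$$\liminf_T\mathrm{Sub}_T(\kappa)\ge\mathbb E\int_0^\sigma e^{2\kappa'A_s}\,dA_s.$$
Letting $t,L\to\infty$ and $\epsilon\to0$ yields $\liminf_T\mathrm{Sub}_T(\kappa)\ge\Phi(\kappa)$.

**2) Upper bound.** Given any strategy, use Skorokhod embedding to realize its reveals at successive stopping times of $W$, keeping $W$ within the convex hull of each reveal's support. At time $s$, the list consists of at most $T$ values of $W$ taken in order from $[0,s]$. Its liquidity is thus at most $e^{\kappa\Lambda_T(s)}$, and Itô's formula gives
$$\mathrm{Sub}_T(\kappa)\le\mathbb E\int_0^\tau e^{\kappa\Lambda_T(s)}\,dA_s.$$
Apply Lemma 4 with a parameter in $(\kappa,1)$. For large $T$, the integrands are then uniformly integrable under the finite measure $d\mathbb P\,dA_s$. Lemma 3 gives $\limsup_T\mathrm{Sub}_T(\kappa)\le\Phi(\kappa)$. The last display, Lemma 4, and Step 1 also show that $\Phi(\kappa)<\infty$.

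**3) Evaluation.** Put $\nu=\sqrt{1+8\kappa}\in(1,3)$ and
$$g(x)={}_2F_1\Big(\frac{-1+\nu}4,\frac{-1-\nu}4;\frac12;(1-2x)^2\Big).$$
The hypergeometric equation becomes $vg''+2\kappa g=0$ on $(0,1)$. The function $g$ is continuous on $[0,1]$, with $g(1/2)=1$. Gauss's summation formula gives
$$g(0)=g(1)=\frac{\sqrt\pi}{\Gamma(\frac{3-\nu}4)\,\Gamma(\frac{3+\nu}4)}.$$
The process $e^{2\kappa A_s}g(W_s)$ is a local martingale on $[0,\tau)$, dominated by a multiple of the integrable variable $e^{2\kappa A_\tau}$. Hence $1=g(0)\,\mathbb E\,e^{2\kappa A_\tau}$, which gives the stated limit.

Finally, $\Phi(\kappa)\to\infty$ as $\kappa\uparrow1$, and $\mathrm{Sub}_T(\kappa)$ is nondecreasing in $\kappa$. Therefore $\mathrm{Sub}_T(\kappa)\to\infty$ for every $\kappa\ge1$. ∎
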